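# A Short Proof of the Private Multiplicative Weights Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The private multiplicative weights mechanism of Hardt and Rothblum answers $k$ adaptive linear queries on a database of size $n$ with error roughly $\sqrt{(\log k)/n}$. The hard part of its analysis is to show that rounds without an update cost almost no privacy. Existing proofs first reduce the interaction to a small number of costly steps, and then apply a composition theorem or a martingale tail bound.

We give a self-contained proof, about a page long, that needs neither stage. It treats the original mechanism with its original parameters. The one new step bounds the exponential function by a secant line, chosen so that the bound is exact in a round without an update.

## 1 Introduction

A curator who holds sensitive data would like to answer statistical queries as they arrive, subject to differential privacy [DMNS06]. Hardt and Rothblum [HR10] showed how to answer exponentially many such queries, each in time linear in the size of the data universe. Their private multiplicative weights (PMW) mechanism keeps a public estimate of the database. In a *lazy* round the estimate passes a noisy test and supplies the answer. In an *update* round it fails the test and is corrected.

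A standard argument bounds the number of updates. Privacy is more delicate, because the test reads the database in every round. We know of three approaches to it.

**Borderline rounds.** The original proof singles out the rounds in which the noise nearly or actually causes an update. It bounds their number by a tail inequality, bounds the expected privacy loss using relative entropy, and finishes with Azuma's inequality. Gupta, Roth and Ullman [GRU12] follow the same plan.

**Noisy thresholds.** The textbook proof [DR14, Vad17] is the simplest one we know. It changes the mechanism, so that the threshold is random and secret and released answers get fresh noise. A coupling that shifts the threshold shows that each stretch between updates is private. This is the sparse vector technique. The stretches are then combined by the advanced composition theorem [DRV10].

**Target charging.** Cohen and Lyu [CL23] found a general principle that covers the unmodified mechanism: any one outcome of a private algorithm, named in advance, is essentially free. They write each round as a mixture of a data-independent branch and a private branch, bound the number of hidden private branches, and apply a composition theorem. Liu et al. [LCC+26] recently sharpened the counting step, keeping the mixture and the appeal to composition.

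Each approach builds an auxiliary structure in order to reduce to few steps. We ask whether one can instead treat all $k$ rounds alike and simply multiply.

### 1.1 This Work

We show that one can, and so reprove the main theorem of [HR10] (Theorem 1.1 there).

**Theorem 1.1.** *Let the data universe have size $N\ge 2$. Let $n,k\ge1$, $\beta,\delta\in(0,1)$ and $0<\varepsilon\le\log(1/\delta)$. The PMW mechanism of Figure 2 is $(\varepsilon,\delta)$-differentially private. On every database of size $n$ it is $(\alpha,\beta,k)$-accurate for adaptive linear queries, with*

$$\alpha=50\cdot\frac{\sqrt{\log(k/\beta)\log(1/\delta)}\,\log^{1/4}N}{\sqrt{\varepsilon n}}.$$

*Each query takes $O(N)$ arithmetic operations and one Laplace sample.*

The statement in [HR10] lists no upper bound on $\varepsilon$, but one of this order is necessary. Section 5 shows that the privacy claim is false when $\delta\le 1/e$ and $\varepsilon\ge10^4\log(1/\delta)$. For $\varepsilon$ between the two bounds, running PMW with $\log(1/\delta)$ in place of $\varepsilon$ changes only the constant in $\alpha$.

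The proof is in Section 4. Figure 1 compares it with earlier proofs.

| Proof | Unmodified PMW? | Treatment of lazy rounds | Combining the rounds |
|---|---|---|---|
| [HR10, GRU12] | yes | borderline events, and a tail bound on their number | relative entropy and Azuma |
| [DR14, Vad17] | no | secret threshold, and a coupling for each stretch | composition theorem |
| [CL23, LCC+26] | yes | mixture, and a tail bound on hidden branches | composition theorem |
| This work | yes | one secant line | product of conditional expectations |

Figure 1: Ingredients of the privacy proofs.

## 2 Overview of proof and techniques

**Utility.** We use the total-weight argument of Littlestone and Warmuth [LW94]. With losses centered at the true answer, the total weight starts at $N$, shrinks at each update, and never falls below 1. This part is standard.

**Privacy.** We bound one moment of the likelihood ratio between two adjacent executions. For a single round, this means bounding $\mathbb E\,e^Z$ for a small random variable $Z$ of mean zero. As in Hoeffding's lemma [Hoe63], we compare the exponential with a line. If $|Z|\le a$, then every line through $(0,1)$ with slope $1+O(a)$ approximates $e^Z$ within a factor $1+O(a^2)$, and has expectation exactly 1. Paying this factor in every round gives the usual composition bound.

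The slope, however, is still ours to choose. A lazy round has only one possible output, and hence only one value $z$ of $Z$. We draw the line through $(z,e^z)$. The approximation is then exact in lazy rounds, and the factor is paid only at updates. We never need to estimate the probability of an update.

**Sources.** The principle that a single outcome is free is due to [CL23], the closest earlier work. Accounting for privacy by moments comes from [ACG+16, BS16, Mir17], and our conversion to $(\varepsilon,\delta)$ is a weak form of one in [CKS20]. Moment bounds with an output-dependent factor, and their composition, are studied in [GKK+25] as ex-post Rényi privacy. The encoding of transcripts is from [HR10]. Our contribution is Lemma 4.2 and its use in place of the reductions above.

## 3 Preliminaries

**Histograms and queries.** Logarithms are natural. A database of size $n$ over a universe $U$ of size $N$ is represented by its histogram $x$, a probability vector on $U$. A linear query is a vector $f\in[0,1]^U$, with answer $f(x)=\langle f,x\rangle$. Counting queries are a special case. All we use about adjacent databases $x,x'$ is that $|f(x)-f(x')|\le1/n$ for every linear query. As in [HR10], arithmetic and sampling are exact.

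**Accuracy and privacy.** An adversary chooses each query after seeing the earlier answers. A mechanism is *$(\alpha,\beta,k)$-accurate* if, against every adversary, with probability at least $1-\beta$ it answers all $k$ queries within $\alpha$. It is *$(\varepsilon,\delta)$-differentially private* if, for every adversary and all adjacent $x,x'$, the laws $P,Q$ of the two transcripts satisfy $P(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$.

**Elementary tools.** The distribution $\mathrm{Lap}(\sigma)$ has density $e^{-|y|/\sigma}/(2\sigma)$. A sample exceeds $c\sigma$ in absolute value with probability $e^{-c}$. A shift by at most $1/n$ changes the density by a factor of at most $e^{1/(\sigma n)}$.

We use Bernoulli's inequality: $(1+y)^s\ge1+sy$ for $y\ge-1$ and $s\ge1$. We also use the error formula for linear interpolation, a consequence of Rolle's theorem. If the line $\ell$ meets the exponential at $0$ and $z$ (tangentially, if $z=0$), then

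$$e^y-\ell(y)=\tfrac12e^{\xi}\,y(y-z) \tag{1}$$

for some $\xi$ in the smallest interval containing $0$, $y$ and $z$.

## 4 The private multiplicative weights mechanism

> **Input:** a histogram $x$. Let $x_0$ be uniform on $U$.
>
> For $t=1,\dots,k$, on query $f_t$:
>
> 1. Draw a fresh $A_t\sim\mathrm{Lap}(\sigma)$. Put $\hat a_t=f_t(x)+A_t$ and $\hat d_t=f_t(x_{t-1})-\hat a_t$.
> 2. *Lazy round.* If $|\hat d_t|\le T$, keep $x_t=x_{t-1}$ and answer $f_t(x_{t-1})$.
> 3. *Update round.* Otherwise let $b_t=\mathrm{sign}(\hat d_t)$, and let $x_t$ be the probability vector with $x_t[i]\propto x_{t-1}[i]\,e^{-\eta b_tf_t[i]}$. If there have now been more than $m$ updates, abort. If not, answer $\hat a_t$.

Figure 2: The PMW mechanism of [HR10]. Their penalty $1-f_t$ for $b_t=-1$ gives the same $x_t$ as $-f_t$ after normalization.

**Choice of parameters.** Write $K=\log(k/\beta)$ and $L=\log(1/\delta)$. The parameters of [HR10] are

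$$\eta=\sqrt{\frac{KL\sqrt{\log N}}{\varepsilon n}},\qquad \sigma=\frac{10\eta}{K},\qquad T=40\eta,\qquad m=\frac{\log N}{\eta^2}. \tag{2}$$

Put $\varepsilon_0=1/(\sigma n)$. Substituting (2) gives

$$\varepsilon_0=\frac{\varepsilon}{10L\sqrt m}. \tag{3}$$

We assume $m\ge1$. Otherwise $\alpha>1$ and one may as well answer 0 to every query. (Remark 5.3 checks that PMW itself is private even then.) The running time can be read off Figure 2, so Theorem 1.1 follows from Lemmas 4.1 and 4.3.

### 4.1 Utility analysis

**Lemma 4.1 (Utility).** *PMW is $(50\eta,\beta,k)$-accurate.*

*Proof.* Except with probability at most $ke^{-K}=\beta$, every $|A_t|$ is at most $10\eta$. Assume this. Each answer given then has error at most $T+10\eta=50\eta$, so it remains to rule out an abort.

Let $g_t[i]=b_t(f_t[i]-f_t(x))\in[-1,1]$ in update rounds, and let $g_t=0$ in lazy rounds. With $G_t=g_1+\dots+g_t$ we have

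$$x_t[i]=\frac{e^{-\eta G_t[i]}}{W_t},\qquad\text{where}\quad W_t=\sum_{i\in U}e^{-\eta G_t[i]}.$$

Here $W_0=N$. Since $\langle G_t,x\rangle=0$, some coordinate of $G_t$ is nonpositive, and so $W_t\ge1$.

In an update round, $\langle g_t,x_{t-1}\rangle=|\hat d_t|+b_tA_t>30\eta$, which forces $\eta<1$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\frac{W_t}{W_{t-1}}=\sum_i x_{t-1}[i]\,e^{-\eta g_t[i]}\le1-30\eta^2+\eta^2\le e^{-\eta^2}.$$

After $u$ updates we therefore have $1\le Ne^{-u\eta^2}$, that is, $u\le m$. ∎

### 4.2 Privacy analysis

**Lemma 4.2 (Secant lemma).** *Let $Z$ be a random variable with $\mathbb EZ=0$ and $|Z|\le a\le1/3$. Let $w$ be a $\{0,1\}$-valued random variable such that $Z$ is constant on the event $w=0$. Then, with $\theta=1-2a^2$,*

$$\mathbb E\,[\theta^{w}e^{Z}]\le1.$$

*Proof.* Let $z$ be that constant (or $0$ if the event is empty), and let $\ell$ be the line in (1). For $|y|\le a$ we have $|y(y-z)|\le2a^2$ and $e^\xi\le e^{2/3}e^y\le2e^y$. Hence $e^y-\ell(y)\le2a^2e^y$, that is, $\theta e^y\le\ell(y)$. Also $e^z=\ell(z)$. So $\theta^we^Z\le\ell(Z)$ for either value of $w$, and $\mathbb E\,\ell(Z)=\ell(0)=1$. ∎

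**Lemma 4.3 (Privacy).** *PMW is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Fix adjacent $x,x'$ and an adversary. By averaging over its coins, we may take the adversary to be deterministic.

**The likelihood ratio.** In an update round, including one that aborts, let $v_t=\hat a_t$ and $w_t=1$. In a lazy round or after an abort, let $v_t=\perp$ and $w_t=0$. The abort rule ensures $\sum_tw_t\le m+1$ in every execution.

Without reference to the database, the prefix $v_{<t}$ determines $f_t$ and $x_{t-1}$, and $v=(v_1,\dots,v_k)$ determines the transcript. So it suffices to compare the laws $P$ and $Q$ of $v$ under $x$ and $x'$.

Given $v_{<t}$, the entry $v_t$ is the same function of $\hat a_t$ in both executions, and the two densities of $\hat a_t$ are within a factor $e^{\varepsilon_0}$. Hence the conditional likelihood ratio

$$R_t=\frac{P(v_t\mid v_{<t})}{Q(v_t\mid v_{<t})}$$

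lies in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. (It is a ratio of probabilities at $\perp$ and of densities elsewhere, and it equals 1 after an abort.) Moreover $\mathbb E_Q[R_t\mid v_{<t}]=1$, and $R=R_1\cdots R_k$ is the density of $P$ with respect to $Q$.

**One moment.** Let $s\ge1$ be such that $a:=s(e^{\varepsilon_0}-1)\le1/3$, and let $\theta=1-2a^2$. Under $Q$ and given $v_{<t}$, the variable $Z_t=s(R_t-1)$ has mean zero, satisfies $|Z_t|\le a$, and is constant on the event $v_t=\perp$. Since $R_t^s\le e^{Z_t}$, Lemma 4.2 gives

$$\mathbb E_Q[\theta^{w_t}R_t^s\mid v_{<t}]\le1.$$

Integrating out $v_k,\dots,v_1$ in turn,

$$\theta^{m+1}\,\mathbb E_Q[R^s]\le\mathbb E_Q\prod_{t=1}^k\theta^{w_t}R_t^s\le1.$$

Bernoulli's inequality implies $y\le1+y^s/s$ for $y\ge0$. Take $y=Re^{-\varepsilon}$, multiply by $e^\varepsilon$, and integrate over an event $S$ with respect to $Q$. This yields

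$$P(S)\le e^\varepsilon Q(S)+\frac{e^{-(s-1)\varepsilon}}{s\,\theta^{m+1}}. \tag{4}$$

**Choosing the moment.** Take $s=1+L/\varepsilon$, so that $2\le s\le2L/\varepsilon$ and the numerator in (4) is $\delta$. By (3), $\varepsilon_0\le1/10$, and so $a\le\frac32s\varepsilon_0\le0.3/\sqrt m<1/3$. Finally, $\theta^{m+1}\ge1-2a^2(m+1)\ge1/2$, so the denominator in (4) is at least 1. ∎

## 5 The range of parameters

This section collects three side observations about the parameters. The first explains the bound on $\varepsilon$ in Theorem 1.1.

**Proposition 5.1.** *Let $\delta\le1/e$ and $\varepsilon\ge10^4L$. For some $N,n,k,\beta$, PMW with the parameters (2) is not $(\varepsilon,\delta)$-differentially private.*

*Proof.* Take $N=2$ and $k=\lceil4\varepsilon\rceil\le5\varepsilon$. For large $n$ we can choose $\beta\in(0,1)$ so that $\eta=1/80$. Then $T=1/2$ and $\sqrt m<70$. With $\rho=\varepsilon/L\ge10^4$, (3) gives $\varepsilon_0\ge\rho/700$.

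Ask the query $(1,0)$ in every round. Let $S$ be the event that all $k$ answers are $1/2$, which happens exactly when all rounds are lazy. On $x'=(1,0)$, a lazy round requires $A_t\le0$, so $Q(S)\le2^{-k}\le e^{-\varepsilon}\delta$. On $x=(1-1/n,1/n)$, it suffices that $|A_t|\le1/n$. Therefore

$$P(S)\ge(1-e^{-\varepsilon_0})^k\ge\exp\!\big(-10\rho e^{-\rho/700}L\big)\ge\delta^{1/4}>2\delta\ge e^\varepsilon Q(S)+\delta.\qquad∎$$

The textbook variant of PMW has $L^{1/4}$ in its error bound where Theorem 1.1 has $L^{1/2}$ [DR14]. Our argument gives this too, up to an additive term of order $1/n$.

**Proposition 5.2.** *Let $\delta\le1/e$ and $\varepsilon\le L$. Set*

$$\eta=2(L\log N)^{1/4}\sqrt{\frac K{\varepsilon n}}+\frac{4KL}{\varepsilon n},$$

*and define $\sigma,T,m$ from $\eta$ as in (2). Then PMW is $(\varepsilon,\delta)$-differentially private and $(50\eta,\beta,k)$-accurate.*

*Proof.* Neither Lemma 4.1 nor (4) used the value of $\eta$ or the assumption $m\ge1$. Since $\sqrt{L(m+L)}\le\sqrt{L\log N}/\eta+L$, we have $\eta\ge2K\sqrt{L(m+L)}/(\varepsilon n)$. Equivalently, $\varepsilon_0\le\varepsilon/(20\sqrt{L(m+L)})$.

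Take $s=1+2L/\varepsilon\le 3L/\varepsilon$. Then $a\le\frac32s\varepsilon_0\le\frac14\sqrt{L/(m+L)}$, and $\theta^{m+1}\ge e^{-4a^2(m+1)}\ge\delta$. The last term of (4) is at most $\delta^2/\delta=\delta$. ∎

**Remark 5.3 (The vacuous case).** Suppose that $\varepsilon\le L$ and that (2) gives $m<1$. The accuracy claim is then of no use, but PMW is still private, as a direct computation shows.

Here $\eta>0.8$ and the first update aborts. Against a deterministic adversary, the transcript is determined by the time of the abort, if any. With $d=f_t(x_0)-f_t(x)\in[-1,1]$, round $t$ aborts, if reached, with probability $p=e^{-4K}\cosh(d/\sigma)\le e^{-3K}$. Note that $k\le e^K$.

- If $K\ge L$, each execution aborts with probability at most $ke^{-3K}\le\delta$. So the two laws are within total variation distance $\delta$.
- If $K<L<1/10$, then $k=1$ and each execution aborts with probability at least $1/2$. So the distance is at most $1/2\le\delta$.
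- If $K<L$ and $L\ge1/10$, the derivatives in $d$ of $\log p$ and $\log(1-p)$ have absolute value at most $\sigma^{-2}$ and $\sigma^{-2}/(e^{3K}-1)$ respectively. So every transcript has log-likelihood ratio at most

$$\frac1{n\sigma^2}\Big(1+\frac k{e^{3K}-1}\Big)\le\frac{K\varepsilon}{80L}\Big(1+\frac1{2K}\Big)\le\varepsilon.$$
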